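# Bandit Submodular Minimization without Distributivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the online minimization of submodular losses on the $n$-th power of a finite lattice $L$, when only the loss of the chosen point is revealed. If $L$ is distributive, the Lovász extension reduces this problem to bandit convex optimization, and regret $\mathrm{poly}(n)\sqrt T$ is attainable up to logarithms. For other lattices this reduction is unavailable. To our knowledge, no sublinear regret bound polynomial in $n$ was known for them, even for the five-element diamond. We prove that regret $O(n^{11/2}\sqrt T\log^2T)$ is attainable for every fixed finite lattice. The dependence on $T$ is optimal up to the logarithmic factor. The proof rests on a structure theorem for the sublattices that arise as sets of minimizers: lower bounds on such a sublattice can be certified without evaluating the loss outside it. For every fixed modular lattice the procedure also runs in polynomial time.

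## 1. Introduction

A real function on a lattice is submodular if its values at any two points sum to at least its values at their meet and their join. Submodular functions are a standard model for losses on discrete structures. In the bandit problem of Hazan and Kale (2012), a learner repeatedly selects a subset of $n$ items and observes one value of an unknown, changing submodular loss. Hazan and Kale obtained regret $O(nT^{2/3})$ over $T$ rounds. The rate $\sqrt T$ was reached later through bandit convex optimization (Bubeck and Eldan, 2016; Bubeck et al., 2017), which applies because a submodular set function has a convex extension to the cube.

The same extension exists for every distributive lattice. Many search spaces, however, are lattices of partitions or of subspaces, and these are not distributive. On products of such lattices, even the minimization of one fixed function from exact values has proved difficult. An account of this literature is given in Section 4.

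This raises the question of whether the $\sqrt T$ rate, with polynomial dependence on the dimension, comes from submodularity or from distributivity. We show that submodularity suffices. For every finite lattice $L$ we give a procedure with regret $O(n^{11/2}\sqrt T\log^2T)$ on $L^n$. It takes polynomial time per round when $L$ is modular. For non-modular lattices the result concerns regret only, and we do not obtain an efficient implementation.

The obstacle is the cost of exploration. A learner that evaluates poor points at a fixed rate, in order to estimate gradients, obtains a bound of order $T^{2/3}$. We show that the points already being played determine a sublattice whose elements can be explored at no expected cost. We then show that this sublattice contains all the evaluations needed to compete with its best element. The sublattice is usually not a product, so the second step requires a new argument.

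Section 2 fixes the notation, Section 3 states the problem and Section 4 reviews earlier work. Section 5 contains the structural results, and Section 6 deals with exploration. The procedure and its regret bound are given in Section 7, followed by a short discussion in Section 8. All proofs are collected in the Appendix.

## 2. Background and Notation

We recall the few notions that are needed; see Davey and Priestley (2002) for the lattice theory.

### 2.1 Lattices

All lattices are finite and nonempty. The least and greatest elements of a lattice $S$ are $0_S$ and $1_S$, and $[u,v]$ denotes an interval. A *congruence* is an equivalence relation compatible with $\wedge$ and $\vee$. Its classes are intervals.

A lattice is *modular* if $(x\vee u)\wedge w=(x\wedge w)\vee u$ whenever $u\le w$. In this case its rank function $r$ satisfies $r(x)+r(y)=r(x\wedge y)+r(x\vee y)$, and hence
$$r\big((x\vee u)\wedge w\big)-r(u)=r(x\wedge w)-r(x\wedge u)\qquad(u\le w).\tag{1}$$

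Throughout, $L$ is a fixed lattice with $\lambda\ge2$ elements, and $L^n$ carries the coordinatewise operations. Constants in $O(\cdot)$ depend only on $L$. For a sublattice $S\subseteq L^n$ we write $S_i$ for its $i$-th projection, and $0_i$, $1_i$ for the extreme elements of $S_i$. Coordinate $i$ is *active* in $S$ if $|S_i|\ge2$.

### 2.2 Submodular Functions

A function $f$ is *submodular* if $f(x)+f(y)\ge f(x\wedge y)+f(x\vee y)$ for all $x,y$, and *modular* if equality always holds. The indicators $\mathbf 1\{x\not\ge u\}$ and $\mathbf 1\{x\not\le u\}$ are submodular. Submodularity is preserved by nonnegative combinations and by restriction to sublattices. On $L^n$ it is also preserved by minimizing over some of the coordinates. In particular, the function
$$f_{ij}(a,b)=\min\{f(x): x_i=a,\ x_j=b\}$$
is submodular on $L^2$. For a probability distribution $Q$ we write $\langle Q,f\rangle$ for the mean of $f$ under $Q$.

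## 3. Submodular Bandits on Product Lattices

Let $n,T\ge2$. An adversary fixes submodular functions $f_1,\dots,f_T:L^n\to[0,1]$. In round $t$ the learner selects $x_t\in L^n$, possibly at random, and observes only $f_t(x_t)$. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{x\in L^n}\sum_{t=1}^Tf_t(x).$$

Regret $\Omega(\sqrt T)$ is unavoidable. To see this, take $f_t(x)=a_t\mathbf 1\{x_1\ne0_L\}+b_t\mathbf 1\{x_1\neq1_L\}$, with all $a_t,b_t$ independent and uniform on $\{0,1/2\}$. Every learner has expected loss at least $T/4$, whereas the best point has expected loss $T/4-\Omega(\sqrt T)$. Treating the points as unrelated arms gives regret of order $\sqrt{\lambda^nT}$. The problem is to keep the factor $\sqrt T$ and remove the exponential dependence on $n$.

**Example 1 (Tied parameters).** Several tasks share $n$ parameters, and for each parameter we choose a partition of the tasks into groups that use a common value. The search space is $L^n$, where $L$ is a partition lattice. With two tasks this is the Boolean cube. With three tasks $L$ is the *diamond* $\{0,a,b,c,1\}$, in which $a,b,c$ are pairwise incomparable. The diamond is modular but not distributive. With four or more tasks $L$ is not modular.

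## 4. Related Works

For set functions, the bandit problem has been studied by Hazan and Kale (2012) and Ito (2022), among others; see Lattimore (2024) for its treatment within bandit convex optimization. These approaches use the Lovász extension. A submodular function on a modular lattice also has a convex extension, but its domain is a CAT(0) complex (Hirai, 2018). This complex branches when the lattice is not distributive, so the Euclidean bandit algorithms do not apply.

The offline problem on $L^n$ goes back to Cohen et al. (2005). Krokhin and Larose (2008) solved it for a class of lattices that includes the pentagon. Kuivinen (2011) gave a pseudo-polynomial algorithm for diamonds, and Fujishige et al. (2022) gave a polynomial one. A strongly polynomial algorithm for products of modular lattices appeared recently (arXiv:2612.47210). These algorithms query the same function many times and pay nothing for querying a poor point. Neither is possible in the bandit problem.

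Several of our tools have earlier sources.

- The description of sublattices by their pairwise projections is classical (Baker and Pixley, 1975). Devanur et al. (2013) bounded submodular set functions through their pairwise minima.
- Separate minimization over the classes of a congruence is used offline by Krokhin and Larose (2008).
- The combination of base learners by a log-barrier method with a negative regret term is due to Agarwal et al. (2017). We produce that term by an explicit bonus, in the spirit of Foster et al. (2020).
- In the modular case we adapt the extension from ring families of Schrijver (2000), and we use the arc consistency method of Jeavons and Cooper (1995).
- Lemma 12 uses a filtration of Harder–Narasimhan type. It is a discrete counterpart of Jensen's inequality for Hirai's extension (see Sturm, 2003), and we include an elementary proof without claiming novelty for it.

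The main new ingredients are Theorem 5 and its combination with the exploration rule of Section 6.

## 5. Lower Bounds That Stay inside a Sublattice

### 5.1 Exposed Sublattices

**Definition 1.** A nonempty set $S\subseteq L^n$ is *exposed* if it is the zero set of a nonnegative submodular function on $L^n$.

An exposed set is a sublattice. By Section 2.2, its intervals are exposed, and so are its projections onto subsets of the coordinates.

**Example 2 (Tied parameters continued).** For the diamond, the disagreement
$$P(x)=\sum_{i<j}\big[r(x_i\vee x_j)-r(x_i\wedge x_j)\big]$$
is submodular, and it exposes the diagonal $\{(z,\dots,z):z\in L\}$. Suppose that the losses are a multiple of $P$ plus a small perturbation. Then every chain that changes one coordinate at a time passes through expensive points. The usual gradient estimates require evaluations along such a chain.

### 5.2 Schemes

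Let $S$ be a sublattice of a power of $L$. A congruence of $S$ is *shared* if it has at least two classes and, for every active coordinate $i$, the class of $x$ is determined by $x_i$.

**Definition 2.** A *scheme* for $S$ is a linear map $\Gamma:\mathbb R^S\to\mathbb R^S$ obtained by the following rules.

1. *Leaf.* If $|S|=1$, then $\Gamma$ is the identity.
2. *Cut.* Given $c\in S\setminus\{0_S,1_S\}$ and schemes $\Gamma'$, $\Gamma''$ for the intervals $[0_S,c]$, $[c,1_S]$ of $S$, set
$$\Gamma f(x)=\Gamma'f(x\wedge c)+\Gamma''f(x\vee c)-f(c).$$
3. *Branch.* Given a shared congruence and a scheme for each of its classes, let $\Gamma f(x)$ be the value given by the scheme of the class of $x$.

In the last two rules, $f$ is restricted to the relevant interval. Every $S$ has finitely many schemes. It has at least one, because equality is a shared congruence when $|S|=2$, and a cut is available when $|S|>2$.

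**Proposition 3.** Let $\Gamma$ be a scheme for $S\subseteq L^n$.

(i) $\Gamma$ fixes constant functions, and $\Gamma f\le f$ for every submodular $f$.

(ii) $\Gamma f(x)=\sum_l a_l(x)f(y_l)$, with at most $2n\lambda^\lambda$ terms, where $y_l\in S$ and $a_l:S\to\{-1,0,1\}$ do not depend on $f$.

*Proof.* See Section A.1. ∎

**Proposition 4.** Let $\pi$ be the projection onto a subset of the coordinates. For every scheme $\Gamma$ for $S$ there is a scheme $\bar\Gamma$ for $\pi(S)$ such that $\Gamma(\varphi\circ\pi)=(\bar\Gamma\varphi)\circ\pi$ for all $\varphi:\pi(S)\to\mathbb R$.

*Proof.* See Section A.2. ∎

A scheme thus bounds a submodular function from below using $O(n)$ of its values, all taken in $S$. The main result of this section states that these bounds are strong enough when $S$ is exposed.

**Theorem 5.** Let $S$ be exposed, let $Q$ be a distribution on $S$ and let $f:S\to\mathbb R$ be submodular. Then some scheme $\Gamma$ for $S$ satisfies $\langle Q,\Gamma f\rangle\ge\min_Sf$.

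*Proof.* See Section A.3. ∎

**Example 3 (Tied parameters continued).** On the diagonal of Example 2, equality is a shared congruence, and one branch gives $\Gamma f=f$. Now replace the element $a$ of the diamond by a chain $a<a'$, which makes the lattice non-modular. The preimage of the diagonal is exposed. It consists of the cube $\{a,a'\}^n$ and four constant vectors. A branch separates these five parts, and cuts along a maximal chain of the cube then give the usual greedy lower bound on it.

### 5.3 Surrogates

A learner must choose its lower bound before it sees the loss. This leads to the following notion.

**Definition 6.** Let $S\subseteq C\subseteq L^n$ and let $Q$ be a distribution on $C$. A *surrogate of size $D$* for $(S,Q)$ consists of a distribution $\nu$ on $S$ and a random tuple $(b,a_1,\dots,a_D,y_1,\dots,y_D)$, with $b:C\to[-D,D]$, $a_l:C\to[-1,1]$ and $y_l\in S$. For every submodular $f:L^n\to[0,1]$, the function $g=\mathbb E[\,b+\sum_la_lf(y_l)\,]$ must satisfy
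$$g\le f\ \text{ on }S,\qquad\langle\nu,f\rangle\le\langle Q,g\rangle.\tag{2}$$

**Corollary 7.** If $S$ is exposed and $C=S$, then every $Q$ has a surrogate of size $2n\lambda^\lambda$.

*Proof.* See Section A.4. ∎

For modular lattices there is an explicit construction. Call a function *separable* if it is a sum of functions of single coordinates.

**Proposition 8.** Let $L$ be modular. Let $S=\{x:(x_i,x_j)\in R_{ij}\text{ for all }i<j\}$ be nonempty, where the $R_{ij}$ are sublattices of $L^2$. For every product distribution $Q$ on $C=L^n$, a surrogate of size $n\lambda^2$ can be computed in polynomial time. Its functions $b$ and $a_l$ are separable, and $\nu$ is supported on at most $n\lambda$ points.

*Proof.* See Section A.5. ∎

## 6. Exploration at No Expected Cost

A *label* is a tuple $e=(i,j,a,b)$ with $i<j$ and $a,b\in L$. A point $x$ *matches* $e$ if $(x_i,x_j)=(a,b)$. For a set $H$ of labels, let $H_{ij}\subseteq L^2$ be the set of pairs that it lists for the coordinates $i,j$. We enlarge $H_{ij}$ to a set $R_{ij}$ in one of two ways.

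- In the *general version*, $R_{ij}$ is the common zero set of all nonnegative submodular functions on $L^2$ that vanish on $H_{ij}$.
- In the *modular version*, $R_{ij}$ is the closure of $H_{ij}$ under meet and join.

In both versions we set
$$S(H)=\{x\in L^n:(x_i,x_j)\in R_{ij}\text{ for all }i<j\}.$$
This set grows with $H$, and it contains every point all of whose labels lie in $H$. In the general version, each $R_{ij}$ is the zero set of one nonnegative submodular function, obtained as a finite sum. Hence $S(H)$ is exposed or empty, and the same holds for its subset of points that match a given label.

**Proposition 9.** In either version there is an integer $K=O(n^2)$ with the following property. Let $\rho\ge1$, and let $\omega$ be a distribution on $L^n$ under which every label of $H$ is matched with probability at least $1/\rho$. Then for every $y\in S(H)$ there is a distribution $\omega'$ such that
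$$\frac1{K\rho}f(y)+\Big(1-\frac1{K\rho}\Big)\langle\omega',f\rangle\le\langle\omega,f\rangle\tag{3}$$
for every submodular $f:L^n\to[0,1]$. In the modular version, $\omega'$ can be sampled in time polynomial in $n$ and in the size of the support of $\omega$.

*Proof.* See Section A.6. ∎

A learner that intends to play from $\omega$ can therefore visit any prescribed point of $S(H)$ with probability $1/(K\rho)$, without increasing its expected loss.

## 7. A Procedure with Square-Root Regret

The procedure runs one base learner for every label and every scale. The learner for label $e$ and scale $\rho$ plays only points that match $e$. It works within the sublattice determined by the labels whose weight has never fallen below $1/\rho$, so it receives feedback at a rate proportional to $1/\rho$. A master algorithm assigns the weights. It gives a bonus to each learner whose weight falls, and this bonus pays for the slower feedback.

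Let $J=\lceil2\log_2T\rceil$, and call $1,2,4,\dots,2^J$ the *scales*. The learners are the pairs $k=(e,\rho)$ of a label and a scale, and there are $M=\binom n2\lambda^2(J+1)$ of them. We assume $M\le T$, since otherwise Theorem 10 follows from $\mathrm{Reg}_T\le T$. Let $D$ be the size in Corollary 7 for the general version, and the size in Proposition 8 for the modular version. Set
$$\Lambda=n\log\lambda,\qquad G=8D^2MK,\qquad\gamma=\sqrt{\frac{(\Lambda+1)GT}{\log T}},\qquad\eta_\rho=\frac{16\Lambda}{\gamma\rho}.$$
Let $\Omega$ be the set of distributions on the learners with all entries at least $T^{-2}$, and define
$$\Delta(p,q)=\sum_k\Big(\frac{p(k)}{q(k)}-1-\log\frac{p(k)}{q(k)}\Big).$$

**Algorithm 1.** Let $p_1$ be uniform and let $m_0(k)=1$ for all $k$. For $t=1,\dots,T$:

1. *Sublattices.* Put $\beta_t(e)=\sum_\rho p_t(e,\rho)$ and
$$H_{t,\rho}=\{e:\beta_s(e)\ge1/\rho\text{ for all }s\le t\}.$$
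For $k=(e,\rho)$, let $S_{t,k}$ be the set of points of $S(H_{t,\rho})$ that match $e$. Put $C_{t,k}=S_{t,k}$ in the general version and $C_{t,k}=L^n$ in the modular version.

2. *Proposals.* If $S_{t,k}\ne\emptyset$, let $Q_{t,k}\propto\exp(-\eta_\rho\sum_{s<t}\hat g_{s,k})$ on $C_{t,k}$. Take a surrogate for $(S_{t,k},Q_{t,k})$, with distribution $\nu_{t,k}$. If $S_{t,k}=\emptyset$, let $\nu_{t,k}$ be a point mass at any point that matches $e$. Put $\omega_t=\sum_kp_t(k)\nu_{t,k}$.

3. *Play.* Initialize all estimates $\hat\ell_t(k)$ and $\hat g_{t,k}$ to zero, and toss a fair coin.
   - On heads, draw $k\sim p_t$, play $x_t\sim\nu_{t,k}$, and set $\hat\ell_t(k)=2f_t(x_t)/p_t(k)$.
   - On tails, draw $k=(e,\rho)$ uniformly. If $S_{t,k}=\emptyset$, play from $\omega_t$. Otherwise draw the tuple of its surrogate and a uniform index $l\in\{1,\dots,D\}$. With probability $1/(K\rho)$, play $y_l$ and set
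   $$\hat g_{t,k}=2MK\rho\,\big(b+Df_t(y_l)\,a_l\big).$$
   With the remaining probability, play from the distribution $\omega'$ that Proposition 9 gives for $H_{t,\rho}$, $\omega_t$ and $y_l$.

4. *Update.* Put $m_t(k)=\max\{m_{t-1}(k),1/p_t(k)\}$ and $z_t=\hat\ell_t-\gamma(m_t-m_{t-1})$. Set
$$p_{t+1}=\arg\min_{p\in\Omega}\big\{\langle p,z_t\rangle+2\gamma\,\Delta(p,p_t)\big\}.$$

Proposition 9 applies in step 3 because $\omega_t$ matches each label $e$ with probability at least $\beta_t(e)$.

**Theorem 10.** For every finite lattice $L$, the general version of Algorithm 1 satisfies
$$\mathrm{Reg}_T=O\big(n^{11/2}\sqrt T\log^2T\big).$$
If $L$ is modular, the modular version satisfies the same bound and uses $\mathrm{poly}(n,\log T)$ operations per round.

*Proof.* See Section A.7. ∎

Operations are counted in real arithmetic. As is customary, we treat exponentials, and the solution of the scalar equation for the Lagrange multiplier in step 4, as elementary.

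## 8. Conclusions

Distributivity is not needed for square-root regret in bandit submodular minimization. On the powers of any fixed finite lattice, the minimax regret grows as $\sqrt T$ up to a logarithmic factor, with polynomial dependence on the dimension. Two facts take the place of convexity. The points being played determine an exposed sublattice that can be explored for free, and exposed sublattices carry their own lower bounds.

Some questions remain open. For non-modular lattices the surrogates come from a minimax argument over exponentially many schemes, and we do not know how to compute them efficiently. We have not tried to optimize the exponent of $n$. Finally, our constants grow at least exponentially with $|L|$, so the results concern fixed lattices.

## Appendix A. Proofs

### A.1 Proof of Proposition 3

Part (i) follows by induction on the construction. For a cut, use $f(x\wedge c)+f(x\vee c)-f(c)\le f(x)$.

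For (ii), expand the recursion. Every leaf and every cut contributes one term, with a coefficient in $\{-1,0,1\}$. There are fewer cuts than leaves. It is therefore enough to show that, for $|S|\ge2$, the number of leaves is at most
$$w(S)=\sum_i\big(\lambda^{|S_i|}-\lambda\big)\le n\lambda^\lambda.$$

Consider a cut at $c$, with intervals $S'$ and $S''$. Both have at least two elements. If $c_i\in\{0_i,1_i\}$, one of $S_i'$, $S_i''$ is a singleton. Otherwise both are proper subsets of $S_i$. In either case coordinate $i$ contributes no more to $w(S')+w(S'')$ than to $w(S)$, and induction applies.

Consider a branch with classes $S^1,\dots,S^q$. For every active $i$, the projections $S_i^1,\dots,S_i^q$ are disjoint. Hence $q\le\lambda$, and each of them is a proper subset of $S_i$. The contribution of $i$ to $w(S)-\sum_sw(S^s)$ is then at least
$$\lambda^{|S_i|}-\lambda-\lambda\big(\lambda^{|S_i|-1}-\lambda\big)=\lambda^2-\lambda\ge q.$$
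By induction, the number of leaves is at most $\sum_s(1+w(S^s))\le w(S)$. ∎

### A.2 Proof of Proposition 4

Put $A=\pi(S)$. If $|A|=1$, then $\varphi\circ\pi$ is constant and Proposition 3(i) applies. Otherwise we use induction on the construction of $\Gamma$.

Suppose that $\Gamma$ is a cut at $c$. Its two intervals project onto the intervals $[0_A,\pi c]$ and $[\pi c,1_A]$ of $A$. For instance, if $\pi x\le\pi c$, then $\pi x=\pi(x\wedge c)$. If $\pi c\notin\{0_A,1_A\}$, take the cut at $\pi c$ with the two projected schemes. If $\pi c$ is extreme, one of the first two terms of the cut is the constant $\varphi(\pi c)$ and cancels the third. The other term gives a scheme for $A$.

Suppose that $\Gamma$ is a branch. Since $|A|\ge2$, the projection retains an active coordinate, so the class of $x$ is determined by $\pi x$. The projected classes are therefore the classes of a congruence of $A$, and this congruence is shared. Branch on it, using the projected schemes. ∎

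### A.3 Proof of Theorem 5

We argue simultaneously for all powers of $L$, by induction on $\sum_i(|S_i|-1)$. This quantity is smaller for every proper interval of $S$. The case $|S|=1$ is trivial. If exactly one coordinate is active, equality is a shared congruence and gives $\Gamma f=f$. We therefore assume that at least two coordinates are active.

Fix $Q$ and put $V(f)=\max_\Gamma\langle Q,\Gamma f\rangle$. The functional $V$ is subadditive and positively homogeneous, and it commutes with the addition of constants. For submodular $f$ it satisfies $V(f)\le\langle Q,f\rangle$. Suppose, for a contradiction, that $f$ is submodular with $f\ge0$ and $V(f)<0$.

*Step 1. If $\Xi:S\to\mathbb R$ is submodular, with $\Xi(0_S)\ge0$, $\Xi(1_S)\ge0$ and $V(\Xi)\le0$, then $\Xi\ge0$.*

Otherwise, let $\tau\ge0$ be the minimum of $f(x)/(-\Xi(x))$ over the points with $\Xi(x)<0$, and let $c$ attain it. Then $c\notin\{0_S,1_S\}$. The function $f'=f+\tau\Xi$ is submodular and nonnegative, and $f'(c)=0$.

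Apply the induction hypothesis to $f'$ on $[0_S,c]$ and on $[c,1_S]$, with the distributions of $x\wedge c$ and $x\vee c$ under $Q$. The cut at $c$ then shows that $V(f')\ge0$. But $V(f')\le V(f)+\tau V(\Xi)<0$, a contradiction.

*Step 2. Every active coordinate is linked to another one.*

Here two distinct active coordinates are *linked* if they can be named $i,j$ so that no $x\in S$ has $(x_i,x_j)=(1_i,0_j)$.

Suppose that $i$ is linked to no other coordinate. Let $A=S_i$, and let $B$ be the projection of $S$ onto the remaining coordinates. For each active $j\ne i$, choose a point of $S$ with values $(1_i,0_j)$. The meet of these points is $c=(1_A,0_B)$. Similarly, a join of points with values $(0_i,1_j)$ gives $c'=(0_A,1_B)\in S$. For $x,y\in S$, the point $(x\wedge c)\vee(y\wedge c')$ has the $A$-part of $x$ and the $B$-part of $y$. Hence $S=A\times B$.

Put $\varphi(a)=f(a,0_B)$ and $\psi(b)=f(1_A,b)-f(c)$. Define $V_A$ and $V_B$ as we defined $V$, using the marginals of $Q$. Constant coordinates do not affect Definition 2, so the cut at $c$ gives
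$$V_A(\varphi)+V_B(\psi)\le V(f)<0.$$

Let $\Xi(a,b)=\varphi(a)+\psi(b)$. This function is submodular, and it agrees with $f$ at $0_S$ and $1_S$. By Proposition 4, $V(\Xi)\le V_A(\varphi)+V_B(\psi)<0$. On the other hand, the induction hypothesis for $A$ and $B$ gives
$$\min\Xi=\min\varphi+\min\psi\le V_A(\varphi)+V_B(\psi)<0.$$
This contradicts Step 1.

*Step 3. For linked coordinates $i,j$ there is a modular function $h$ on $S$, with $h(0_S)=0$ and $h(1_S)=1$, that is a function of $x_i$ alone and also a function of $x_j$ alone.*

Let $P$ expose $S$. The zero set of $P_{ij}$ is the projection of $S$ onto the two coordinates. We may therefore name them so that $\theta=P_{ij}(1_i,0_j)>0$. For $x\in S$ define
$$h(x)=\frac{P_{ij}(x_i,0_j)}\theta,\qquad h'(x)=1-\frac{P_{ij}(1_i,x_j)}\theta.$$
The functions $h$ and $-h'$ are submodular. Both $h$ and $h'$ equal $0$ at $0_S$ and $1$ at $1_S$.

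Submodularity of $P_{ij}$ at $(x_i,x_j)$ and $(1_i,0_j)$ gives
$$0+\theta\ge P_{ij}(x_i,0_j)+P_{ij}(1_i,x_j),$$
that is, $h\le h'$. Thus $\Xi=h-h'$ is submodular, vanishes at both ends and has $V(\Xi)\le\langle Q,\Xi\rangle\le0$. Step 1 gives $h=h'$, which proves the claim.

*Step 4. Conclusion.*

Let $h$ and $\tilde h$ be obtained from two linked pairs, named so that $\langle Q,h-\tilde h\rangle\le0$. Step 1 gives $h-\tilde h\ge0$, so this mean is zero. Step 1 then applies to $\tilde h-h$ as well, and $h=\tilde h$. By Step 2, there is consequently one nonconstant function $h$ that is determined by $x_i$ for every active $i$.

Declare two points of $S$ equivalent if they are joined by a sequence in $S$ whose consecutive terms agree in some active coordinate. This is a congruence, because such a sequence remains one after taking the meet or join of its terms with a fixed element. The function $h$ is constant on each class, so there are at least two classes. The congruence is therefore shared.

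Its classes are proper intervals of $S$. Apply the induction hypothesis to each class with the conditional distribution of $Q$, using any scheme on classes of probability zero. The resulting branch gives $V(f)\ge0$, a contradiction. ∎

### A.4 Proof of Corollary 7

Consider the game in which one player chooses a scheme $\Gamma$ and a point $y\in S$, and the other chooses a submodular $f:S\to[0,1]$. The first player receives $\langle Q,\Gamma f\rangle-f(y)$.

The first player has finitely many choices. The choices of the second form a polytope, on which the payoff is linear. By Theorem 5, every $f$ has a reply with nonnegative payoff. The minimax theorem gives a distribution of $(\Gamma,y)$ whose expected payoff is nonnegative for every $f$.

Let $\nu$ be the distribution of $y$, put $b=0$, and expand $\Gamma$ by Proposition 3(ii), padding with zero terms. This gives the second inequality in (2). The first follows from Proposition 3(i). ∎

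### A.5 Proof of Proposition 8

We need two lemmas.

**Lemma 11.** Let $u=w_0<\dots<w_q=v$, and let $\varphi$ be submodular on $[u,v]$. For $y\in[u,v]$,
$$\varphi(y)\ge\varphi(u)+\sum_{s=1}^q\big[\varphi((y\vee w_{s-1})\wedge w_s)-\varphi(w_{s-1})\big].$$

*Proof.* Sum the inequalities
$$\varphi(y\vee w_{s-1})+\varphi(w_s)\ge\varphi((y\vee w_{s-1})\wedge w_s)+\varphi(y\vee w_s)$$
over $s$, and rearrange. ∎

**Lemma 12.** Let $X$ be a random element of a modular lattice $L$. From its distribution one can compute a chain $0_L=u_0<\dots<u_d=1_L$ and slopes $1\ge\alpha_1\ge\dots\ge\alpha_d\ge0$ such that, for every $j$ and every submodular $\varphi$ on $[u_{j-1},u_j]$,
$$\mathbb E\,\varphi\big((X\vee u_{j-1})\wedge u_j\big)\ge(1-\alpha_j)\varphi(u_{j-1})+\alpha_j\varphi(u_j).$$

*Proof.* Given $u_{j-1}\ne1_L$, choose $u_j$ to maximize
$$\frac{\mathbb E\,r(X\wedge w)-\mathbb E\,r(X\wedge u_{j-1})}{r(w)-r(u_{j-1})}$$
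over $w>u_{j-1}$, and let $\alpha_j$ be the maximum. By (1), $\alpha_j\in[0,1]$. The value of this ratio at $w=u_{j+1}$ is a proper weighted average of $\alpha_j$ and $\alpha_{j+1}$, so $\alpha_{j+1}\le\alpha_j$.

Fix $j$, and write $u=u_{j-1}$, $v=u_j$, $\alpha=\alpha_j$ and $Y=(X\vee u)\wedge v$. By (1) and the choice of $v$,
$$\epsilon(w):=\mathbb E\,r(Y\wedge w)-r(u)-\alpha\big(r(w)-r(u)\big)\le0\qquad(w\in[u,v]),$$
with equality at $u$ and $v$.

Build a chain $u=w_0<\dots<w_q=v$ by choosing $w_s$ to minimize
$$\frac{\varphi(w)-\varphi(w_{s-1})}{r(w)-r(w_{s-1})}$$
over $w_{s-1}<w\le v$. Let $\sigma_s$ be the minimum. By the same averaging argument, $\sigma_1\le\dots\le\sigma_q$. Lemma 11 and (1) give
$$\varphi(Y)\ge\varphi(u)+\sum_s\sigma_s\big[r(Y\wedge w_s)-r(Y\wedge w_{s-1})\big].$$
Taking expectations and summing by parts,
$$\mathbb E\varphi(Y)\ge\varphi(u)+\alpha\big(\varphi(v)-\varphi(u)\big)+\sum_{s=1}^{q-1}(\sigma_s-\sigma_{s+1})\,\epsilon(w_s).$$
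Every term of the last sum is nonnegative. ∎

*Extension from $S$.* Let $S^+$ be $S$ together with the greatest element of $L^n$, and let $\bar x$ be the least element of $S^+$ above $x$. Put
$$x^\circ=\bar x\wedge1_S\in S,\qquad d(x)=r(\bar x)-r(x)\ge0,\qquad\tilde f(x)=f(x^\circ)+d(x).$$

The function $F(s)=f(s\wedge1_S)+r(s)$ is submodular on $S^+$, since the added element is comparable with all others. It is nondecreasing because $f$ takes values in $[0,1]$. Moreover, $\overline{x\vee y}=\bar x\vee\bar y$ and $\overline{x\wedge y}\le\bar x\wedge\bar y$. Hence $x\mapsto F(\bar x)$ is submodular. As $r$ is modular, $\tilde f(x)=F(\bar x)-r(x)$ is submodular on $L^n$. It equals $f$ on $S$.

*The surrogate.* Apply Lemma 12 to each marginal of $Q$. Sort the steps of all $n$ chains by nonincreasing slope, preserving their order within each coordinate. Performing them one at a time gives a chain $c_0<\dots<c_N$ from the bottom to the top of $L^n$, with $N\le n(\lambda-1)$ and slopes $\alpha_1\ge\dots\ge\alpha_N$. The point $\pi_jx=(x\vee c_{j-1})\wedge c_j$ depends on only one coordinate of $x$. Define
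$$g(x)=\tilde f(c_0)+\sum_{j=1}^N\big[\tilde f(\pi_jx)-\tilde f(c_{j-1})\big].$$

Lemma 11 gives $g\le\tilde f$, and hence $g\le f$ on $S$. With $\alpha_0=1$ and $\alpha_{N+1}=0$, Lemma 12 gives
$$\langle Q,g\rangle\ge\sum_{j=0}^N(\alpha_j-\alpha_{j+1})\tilde f(c_j)\ge\sum_{j=0}^N(\alpha_j-\alpha_{j+1})f(c_j^\circ).$$
The last expression defines $\nu$.

Expand each $\tilde f(\pi_jx)$ over the at most $\lambda$ values of $\pi_jx$. This gives $g=b+\sum_la_lf(y_l)$, with at most $1+N(\lambda+1)\le n\lambda^2$ terms. Each $a_l$ depends on at most one coordinate and satisfies $|a_l|\le1$. The function $b$ is separable, and it equals
$$\Big(r(\bar c_0)+\sum_j\big[r(\overline{\pi_jx})-r(\bar c_{j-1})\big]\Big)-\sum_j\big[r(\pi_jx)-r(c_{j-1})\big].$$
Since $c_{j-1}\le\pi_jx\le c_j$, both parts lie in $[0,n\lambda]$. Thus $|b|\le n\lambda$.

*Computation.* To find $\bar x$, start from the sets $X_i=\{a\in L:a\ge x_i\}$. Repeatedly delete any value in some $X_i$ that has no partner in some $X_j$ under the corresponding relation. This takes polynomial time, and it never deletes a coordinate value of a point of $S$ above $x$.

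If a set becomes empty, then $\bar x$ is the top of $L^n$. Otherwise $\bar x=(\bigwedge X_i)_i$, because the meet of all pairs in $R_{ij}\cap(X_i\times X_j)$ is $(\bigwedge X_i,\bigwedge X_j)$ and belongs to $R_{ij}$. Started from $X_i=L$, the same procedure decides whether $S$ is empty, and taking joins gives $1_S$. ∎

### A.6 Proof of Proposition 9

Suppose that, for every ordered pair $i\ne j$, the point $z^{ij}$ agrees with $y$ in coordinates $i$ and $j$. Then
$$y=\bigvee_i\bigwedge_{j\ne i}z^{ij}.\tag{4}$$
Indeed, the $i$-th meet is at most $y$ and agrees with $y$ in coordinate $i$.

*General version.* The nonnegative submodular functions on $L^2$ form a polyhedral cone, which has finitely many generators. A generator that is positive at a point $z\in R_{ij}$ is positive somewhere on $H_{ij}$, by the definition of $R_{ij}$. Hence there is an integer $\kappa$, depending only on $L$, such that every $P$ in the cone satisfies
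$$P(z)\le\kappa\max_{H_{ij}}P\qquad(z\in R_{ij}).$$

Let $f$ be submodular with $\min f=0$. Each label of $H$ is matched with probability at least $1/\rho$, so $f_{ij}\le\rho\langle\omega,f\rangle$ on $H_{ij}$. Choose each $z^{ij}$ to attain $f_{ij}(y_i,y_j)$. Since $f\ge0$, its value at a meet or a join is at most the sum of its values at the arguments. By (4),
$$f(y)\le\sum_{i\ne j}f_{ij}(y_i,y_j)\le\kappa n^2\rho\,\langle\omega,f\rangle.$$

Put $K=\kappa n^2$. After subtracting $\min f$, this shows that for each submodular $f$, inequality (3) holds when $\omega'$ is a point mass at a minimizer of $f$. As in Section A.4, the minimax theorem gives one $\omega'$ that serves all $f$.

*Modular version.* Closing $H_{ij}$ under meet and join takes at most $\lambda^2$ rounds. Every element of $R_{ij}$ is therefore the value of a lattice term with at most $2^{\lambda^2}$ leaves from $H_{ij}$. Substitute such terms for the pairs $(y_i,y_j)$ into (4). This gives a term whose leaves are labels of $H$. It evaluates to $y$ whenever each leaf is replaced by any point that matches it. By repeating subterms, we may assume that it has exactly $K=2^{\lambda^2}n^2$ leaves.

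Draw each leaf from $\omega$ conditioned on matching its label. Let $\bar\omega$ be the average of these $K$ conditional distributions, so that $\bar\omega\le\rho\omega$.

Evaluate the term from the leaves upwards. At each node, compute both the meet and the join of the two inputs, pass the required one upwards, and keep the other. The kept points and the root $y$ are $K$ points in all. By submodularity, their total loss is at most that of the leaves.

Let $\zeta$ be the distribution of a uniformly chosen one of these $K$ points. Then $\langle\zeta,f\rangle\le\langle\bar\omega,f\rangle$. Consequently
$$(\omega-\bar\omega/\rho)+\zeta/\rho$$
is a probability distribution with mean loss at most $\langle\omega,f\rangle$. It selects the root with probability $1/(K\rho)$. Conditioning on the complementary event gives $\omega'$, and the construction takes polynomial time. ∎

### A.7 Proof of Theorem 10

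Fix $x^*\in L^n$. Let $\mathbb E_t$ denote expectation given the rounds before $t$, and put $\ell_t(k)=\langle\nu_{t,k},f_t\rangle$. By (3),
$$\mathbb E_tf_t(x_t)\le\langle\omega_t,f_t\rangle=\langle p_t,\ell_t\rangle.\tag{5}$$
We also have $\mathbb E_t\hat\ell_t(k)=\ell_t(k)$ and $\mathbb E_t\hat\ell_t(k)^2\le2/p_t(k)$.

We first analyse the master, then the base learners, and finally combine the two bounds.

*The master.* Put $\delta_t(k)=p_t(k)\big(m_t(k)-m_{t-1}(k)\big)$. If $m_t(k)>m_{t-1}(k)$, then $m_t(k)=1/p_t(k)$. In all cases, therefore,
$$\delta_t(k)=1-\frac{m_{t-1}(k)}{m_t(k)}\le\min\Big\{1,\ \log\frac{m_t(k)}{m_{t-1}(k)}\Big\}.$$
As $m_T\le T^2$, we have $\sum_{t,k}\delta_t(k)\le2M\log T$.

For $u\in\Omega$, the optimality condition in step 4 and the three-point identity for the Bregman divergence $\Delta$ give
$$\langle p_t-u,z_t\rangle\le2\gamma\big[\Delta(u,p_t)-\Delta(u,p_{t+1})\big]+\langle p_t-p_{t+1},z_t\rangle-2\gamma\Delta(p_{t+1},p_t).$$

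Let $v_k=p_t(k)z_t(k)/(2\gamma)$, and note that $v_k\ge-1/2$. For $v\ge-1/2$,
$$\max_{s>0}\big\{v(1-s)-(s-1-\log s)\big\}=v-\log(1+v)\le v^2.$$
The last two terms of the previous inequality thus sum to at most
$$2\gamma\sum_kv_k^2\le\frac2\gamma+\frac\gamma2\sum_k\delta_t(k).$$
Here we used that $p_t(k)\hat\ell_t(k)$ lies in $[0,2]$ and is nonzero for at most one $k$.

Given a learner $k$, let $u$ put mass $T^{-2}$ on every other learner and the rest on $k$. Then $u(k)\ge1/2$ and $\Delta(u,p_1)\le2M\log T$. Summing over $t$, we obtain on every sample path, and for every $k$,
$$\sum_t\langle p_t,\hat\ell_t\rangle\le\sum_t\hat\ell_t(k)-\frac\gamma2m_T(k)+W,\tag{6}$$
where
$$W=7\gamma M\log T+\frac{2T}\gamma+\frac\gamma2+T^{-2}\sum_{t,k'}\hat\ell_t(k').$$
The last term of $W$ has expectation at most $1$.

For each learner $k$ and each scale $\rho'$, define
$$Z_{k,\rho'}=\sum_t\mathbf 1\{m_t(k)\le\rho'\}\big(\hat\ell_t(k)-\ell_t(k)\big).$$
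The indicator is known before round $t$, so this is a sum of martingale differences. It satisfies $\mathbb EZ_{k,\rho'}^2\le2\rho'T$.

*The base learners.* Fix $k=(e,\rho)$. If $S_{t,k}\ne\emptyset$, step 3 assigns a value to $\hat g_{t,k}$ with probability $1/(2MK\rho)$. Hence $\mathbb E_t\hat g_{t,k}$ is the function $g$ of Definition 6 for $f_t$. In all cases,
$$\mathbb E_t\|\hat g_{t,k}\|_\infty^2\le(2D)^2\cdot2MK\rho=G\rho.$$

Let $I_t=\mathbf 1\{x^*\in S_{t,k}\}$. This indicator is known before round $t$ and is nonincreasing in $t$. Put $\xi_t=\langle Q_{t,k},\hat g_{t,k}\rangle-\hat g_{t,k}(x^*)$ if $I_t=1$, and $\xi_t=0$ otherwise. By (2),
$$I_t\big(\ell_t(k)-f_t(x^*)\big)\le\mathbb E_t\xi_t.$$

Now consider the total exponential weight on $C_{t,k}$. Its logarithm starts at a value of at most $\Lambda$. By Hoeffding's lemma, in round $t$ the logarithm increases by at most
$$-\eta_\rho\langle Q_{t,k},\hat g_{t,k}\rangle+\tfrac12\eta_\rho^2\|\hat g_{t,k}\|_\infty^2.$$
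Shrinking $C_{t,k}$ can only decrease it. Comparing with the weight of $x^*$ after the last round in which $I_t=1$ gives
$$\sum_t\xi_t\le\frac\Lambda{\eta_\rho}+U_k,\qquad U_k=\frac{\eta_\rho}2\sum_t\|\hat g_{t,k}\|_\infty^2.$$

Put $N_k=\sum_t(\mathbb E_t\xi_t-\xi_t)$. We have shown that
$$\sum_tI_t\big(\ell_t(k)-f_t(x^*)\big)\le\frac{\gamma\rho}{16}+U_k+N_k,\tag{7}$$
where $\mathbb EU_k\le8\Lambda GT/\gamma$ and $\mathbb EN_k^2\le4G\rho T$.

*Choice of a learner.* Let $\rho^*$ be the least scale such that $H_{T,\rho^*}$ contains all the labels of $x^*$. It exists because $\beta_t\ge T^{-2}\ge2^{-J}$.

If $\rho^*>1$, then some label $e^*$ of $x^*$ has $\beta_t(e^*)<2/\rho^*$ for some $t\le T$. If $\rho^*=1$, let $e^*$ be any label of $x^*$. In both cases the learner $k^*=(e^*,\rho^*)$ satisfies
$$m_T(k^*)>\rho^*/2,\qquad x^*\in S_{t,k^*}\ \text{ for all }t\le T.$$

Let $\rho'$ be the least scale with $\rho'\ge m_T(k^*)$. Then $m_T(k^*)>\rho'/2$, and so
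$$\frac\gamma2m_T(k^*)\ge\frac\gamma8(\rho^*+\rho').$$

Inequalities (6) and (7) hold on every sample path, so they apply to the random learner $k^*$. They give
$$\sum_t\big(\langle p_t,\hat\ell_t\rangle-f_t(x^*)\big)\le W+U_{k^*}+\Big(N_{k^*}-\frac{\gamma\rho^*}{16}\Big)+\Big(Z_{k^*,\rho'}-\frac{\gamma\rho'}8\Big).$$

Apply $x-a\le x^2/(4a)$, valid for $a>0$, to the two brackets. Then bound each nonnegative term by its sum over all possible indices. The right-hand side is at most
$$W+\sum_{k=(e,\rho)}\Big(U_k+\frac{4N_k^2}{\gamma\rho}\Big)+\sum_{k,\rho'}\frac{2Z_{k,\rho'}^2}{\gamma\rho'}.$$

Taking expectations, using (5), and choosing $x^*$ to be the best point, we obtain
$$\mathrm{Reg}_T\le7\gamma M\log T+\frac\gamma2+1+\frac T\gamma\big[2+(8\Lambda+16)MG+4M(J+1)\big].$$
Since $J+1\le G$, our choice of $\gamma$ makes this $O\big(M\sqrt{(\Lambda+1)GT\log T}\big)$. Finally, $M=O(n^2\log T)$, $\Lambda=O(n)$ and $G=O(n^6\log T)$, which gives the stated bound.

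*Running time.* In the modular version every $\hat g_{t,k}$ is separable. Each $Q_{t,k}$ is therefore a product distribution, and it is stored through its marginals. Proposition 8 supplies the surrogates, and $\omega_t$ is supported on at most $Mn\lambda$ points. Proposition 9 supplies the sampler in step 3. Step 4 is a separable convex problem with bounds on the variables and one linear constraint. Each round thus uses $\mathrm{poly}(n,\log T)$ operations. ∎
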